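\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\hd}{\widehat{\delta}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\tb}{\widetilde{\beta}}

\begin{document}

\title{\bf Asymptotic Coverage of RECaST Prediction Sets:\\ A Proof from Two Fitted Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
RECaST is a transfer learning method that adapts a source model to a target population through a Cauchy random effect. Hickey, Williams and Hector proved that, for Gaussian linear models, the coverage of its plug-in prediction intervals converges to the nominal level. Their proof uses a growth theorem for sums of squared Cauchy variables, a Chernoff bound, and calculations with the Cauchy distribution function. We prove the same theorem, under the same hypotheses, in a few lines. The estimators define a least squares line. By symmetry, each of its $n$ fitted values has mean squared error exactly $2\sigma^2/n$, and two fitted values determine the line. The only property of the Cauchy distribution that enters is that two independent draws are distinct. A separate short argument shows that the expected coverage error has exact order $1/n$.
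\end{abstract}

\noindent{\it Keywords:} Exchangeability, Least squares, Prediction interval, Transfer learning.

\section{Introduction}\label{sec:intro}

A prediction model is often trained where data are plentiful and then used where they are scarce. In transfer learning, the first population is called the {\em source} and the second the {\em target}. Since the two may differ, a transferred prediction should come with a reliable statement of its uncertainty. The method of {\em random effect calibration of source to target} (RECaST), due to \citet{hickey2022}, supplies one by multiplying the source prediction by a Cauchy random effect, whose location $\delta$ and scale $\gamma$ are learned from the target labels. The main theorem of that paper, its Theorem~1, says that for Gaussian linear models the resulting plug-in intervals attain their nominal coverage as the target sample size $n$ grows. Our references to its numbering and proofs are to the 2022 arXiv version.

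We give a simpler proof of this theorem. The estimators of $\delta$ and $\gamma$ come from projecting the labels onto a plane, so the expected squared errors of the $n$ fitted values add up to twice the noise variance, whatever $n$ is. The observations share this total equally. Hence the first two fitted values converge to the target mean, and so does the line through them. Coverage then follows by continuity.

The only earlier proof that we know of is the original one. There, the estimators are computed in closed form and the slope is bounded by the Cauchy--Schwarz inequality. That step discards the independence of the labels and the random effects and leaves a numerator of order $\sqrt n$. To overcome it, the norm of the centered random effects is shown to grow polynomially faster than $\sqrt n$, using Lemma~2.1 of \citet{eicker1985} and the law of a Cauchy sample mean. A chi-squared Chernoff bound then gives a rate for the slope, this rate is used to control the intercept, and an arctangent calculation gives the coverage. Our proof needs none of these steps. The method itself is extended to multivariate and sequential data in \citet{hickey2024}, and to survival outcomes in \citet{bi2026}.

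Consistency of least squares is a classical subject; see \citet{eicker1963}, \citet{anderson1976} and \citet{drygas1976}. The usual condition is that the inverse Gram matrix of the design tends to zero. Our Lemma~\ref{lem:consistency} could be deduced from that theory after checking the condition for a Cauchy design. Working with two fitted values removes the need for this check: no matrix is inverted, and no sum of random effects is estimated. The trace identity that we use is standard \citep[e.g.,][Chapter~11]{gyorfi2002}. Combining it with exchangeability to avoid assumptions on the design is the idea behind the leave-one-out analyses of \citet{forster2002} and \citet{mourtada2021}, and prediction error is related to leverage in \citet{mourtada2019}. Our supplementary finite-sample bound applies that leave-one-out technique to coverage.

Section~\ref{sec:framework} recalls the RECaST model. Section~\ref{sec:continuous} defines the estimators and intervals and states the results, and Section~\ref{sec:conclusion} comments on their scope. Appendix~\ref{app:proofs} contains the complete proof of the coverage theorem. Appendix~\ref{app:rate}, which that proof does not use, establishes the finite-sample bound.

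\section{RECaST Framework}\label{sec:framework}

Let $f(\bs\theta_S,\bs x)$ be the prediction of the source model at a feature vector $\bs x$. For a continuous response, the RECaST working model for the target labels is
\[
Y_i=\beta_i\, f(\bs\theta_S,\bs x_i)+\text{Gaussian noise of variance }\sigma^2,
\qquad \beta_i\overset{\text{iid}}{\sim}\text{Cauchy}(\delta,\gamma).
\]
Equivalently, $\beta_i=\delta+\gamma V_i$, where the standardized random effects $V_i$ are iid $\text{Cauchy}(0,1)$.

The coverage theorem is set in Section~3.3 of \citet{hickey2022}. Source and target models are linear, $\bs\theta_S$ and $\sigma>0$ are known, the target parameter $\bs\theta_T$ is unknown, and all target labels are observed at one feature vector $\widetilde{\bs x}$. We abbreviate
\[
n:=n_T\ge2,\qquad m_S:=\widetilde{\bs x}^\top\bs\theta_S,\qquad m_T:=\widetilde{\bs x}^\top\bs\theta_T .
\]
As in that paper, $m_S\neq0$, and the labels are actually generated by
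\[
Y_i=m_T+\sigma U_i,\qquad U_i\overset{\text{iid}}{\sim}\mathcal N(0,1),
\]
independently of the $V_i$.

\section{Continuous Response Data}\label{sec:continuous}

\subsection{Model and Estimation}

Following Lemma~3 of \citet{hickey2022}, the maximum likelihood estimators $(\hd,\hg)$ are defined with the standardized effects held fixed. That is, they maximize
\[
\prod_{i=1}^n\Big[\mathcal N\big\{Y_i\mid m_S(\delta+\gamma V_i),\sigma^2\big\}\cdot\text{Cauchy}(V_i\mid0,1)\Big]
\]
over $(\delta,\gamma)\in\R^2$. Taking logarithms shows that
\begin{equation}\label{eq:ls}
(\hd,\hg)=\operatorname*{arg\,min}_{(\delta,\gamma)\in\R^2}\ \sum_{i=1}^n\big\{Y_i-m_S(\delta+\gamma V_i)\big\}^2 .
\end{equation}
The minimizer is almost surely (a.s.) unique, because $V_1\ne V_2$ a.s. We will not need a formula for it.

Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density. For $\alpha\in(0,1)$, put $z:=\Phi^{-1}(1-\alpha/2)=-\Phi^{-1}(\alpha/2)$. Given the pairs $(V_i,Y_i)$, draw $\tb\sim\text{Cauchy}(\hd,|\hg|)$. The RECaST prediction interval is
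\[
[a_n^\alpha,b_n^\alpha]:=\big[\,m_S\tb-z\sigma,\ m_S\tb+z\sigma\,\big].
\]
Conditionally on its endpoints, it contains an independent label $\widetilde Y_T\sim\mathcal N(m_T,\sigma^2)$ with probability
\begin{equation}\label{eq:coverage}
C_n:=\int_{a_n^\alpha}^{b_n^\alpha}\mathcal N(y\mid m_T,\sigma^2)\,dy
=\Phi\Big(\frac{m_S\tb-m_T}{\sigma}+z\Big)-\Phi\Big(\frac{m_S\tb-m_T}{\sigma}-z\Big).
\end{equation}

\subsection{Theoretical Guarantees}

The next two statements are Lemma~2 and Theorem~1 of \citet{hickey2022}. Both are proved from the definitions above in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:consistency}
In the setting of Section~\ref{sec:framework}, $\hd\to m_T/m_S$ and $\hg\to0$ in probability as $n\to\infty$.
\end{lemma}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:framework}, for every $\alpha\in(0,1)$,
\[
C_n=P\big(\widetilde Y_T\in[a_n^\alpha,b_n^\alpha]\ \big|\ a_n^\alpha,b_n^\alpha\big)\longrightarrow1-\alpha
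\]
in probability as $n\to\infty$.
\end{theorem}

Since $0\le C_n\le1$, the convergence also holds in $L^1$. The limit is therefore the same if the coverage is first averaged over $\tb$, or over both $\tb$ and the sample. As a supplement, we determine the rate.

\begin{theorem}\label{thm:rate}
In the same setting, for every $\alpha\in(0,1)$ and $n\ge2$, we have $C_n\le1-\alpha$ and
\[
\frac{2z\phi(z)}{n+1}\ \le\ E\big|C_n-(1-\alpha)\big|\ \le\ \frac{2(1-\alpha)}{n+1}.
\]
\end{theorem}

\section{Concluding Remarks}\label{sec:conclusion}

The coverage theorem does not depend on heavy tails. The proof in Appendix~\ref{app:proofs} applies word for word to the estimators \eqref{eq:ls} when the standard Cauchy law, in both the sample and the predictive draw, is replaced by any law without atoms. This includes Gaussian random effects, for which the Cauchy--Schwarz bound of the original proof does not tend to zero. Likewise, the proof uses only that the training errors $U_i$ are iid with mean zero and variance one, independent of the random effects.

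Like the original theorem, our results concern plug-in intervals at a single feature vector. The posterior predictive sets in the numerical studies of \citet{hickey2022} integrate out the random effects and allow the features to vary. Their coverage is a separate question, which we do not address.

\appendix

\section{Proofs}\label{app:proofs}

Convergence in probability to a constant depends only on the distribution at each $n$. We may therefore take the samples to be the initial segments of one infinite iid sequence of pairs $(V_i,Y_i)$.

\begin{proof}[Proof of Lemma \ref{lem:consistency}]
Let $D_{n,i}:=m_S(\hd+\hg V_i)-m_T$ be the error of the $i$th fitted value, and let $\bs H$ be the orthogonal projection of $\R^n$ onto the plane spanned by $\bs 1=(1,\dots,1)^\top$ and $\bs V=(V_1,\dots,V_n)^\top$. By \eqref{eq:ls}, the vector of fitted values is $\bs H\bs Y=m_T\bs 1+\sigma\bs H\bs U$. Since $\bs U$ is independent of $\bs H$ and $E(\bs U\bs U^\top)=\bs I$,
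\[
\sum_{i=1}^nE\big(D_{n,i}^2\big)=\sigma^2E\big(\bs U^\top\bs H\bs U\big)=\sigma^2E(\operatorname{tr}\bs H)=2\sigma^2 .
\]
The pairs $(V_i,Y_i)$ are iid and \eqref{eq:ls} ignores their order, so each term on the left equals $2\sigma^2/n$. In particular, $D_{n,1}\to0$ and $D_{n,2}\to0$ in probability. The variables $V_1$ and $V_2$ are a.s.\ distinct and do not change with $n$, so
\[
m_S\hg=\frac{D_{n,1}-D_{n,2}}{V_1-V_2}\longrightarrow0
\qquad\text{and}\qquad
m_S\hd-m_T=D_{n,1}-m_S\hg\,V_1\longrightarrow0
\]
in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Represent the draw as $\tb=\hd+|\hg|V_0$, with a single $V_0\sim\text{Cauchy}(0,1)$ independent of the sequence. By Lemma~\ref{lem:consistency}, $m_S\tb-m_T\to0$ in probability. Since $\Phi$ is continuous, \eqref{eq:coverage} gives $C_n\to\Phi(z)-\Phi(-z)=1-\alpha$ in probability.
\end{proof}

\section{Bounding the Coverage Error}\label{app:rate}

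\begin{proof}[Proof of Theorem \ref{thm:rate}]
Among intervals of length $2z\sigma$, the one centered at $m_T$ has the largest $\mathcal N(m_T,\sigma^2)$ probability. Thus $C_n\le1-\alpha$, and the quantity to be bounded is $1-\alpha-E(C_n)$.

By symmetry of the Cauchy law, we may now represent the draw as $\tb=\hd+\hg V_0$. Put $Y_0:=\widetilde Y_T=m_T+\sigma U_0$, so that $(V_i,Y_i)$, $0\le i\le n$, are iid. In this proof, vectors have coordinates $0,\dots,n$, while $(\hd,\hg)$ is still computed from the pairs $1,\dots,n$. Define
\[
R_i:=Y_i-m_S(\hd+\hg V_i),\qquad 0\le i\le n,
\]
so that $E(C_n)=P(|R_0|\le z\sigma)$.

Let $\bs K$ be the orthogonal projection of $\R^{n+1}$ onto the span of $\bs 1$ and $\bs V$, let $\bs e_0$ be the unit vector for coordinate $0$, and put $h:=K_{00}$. The diagonal entries of $\bs K$ are identically distributed and sum to $2$, so $E(h)=2/(n+1)$. Moreover, $1-h=\|(\bs I-\bs K)\bs e_0\|^2>0$ a.s., because an affine function that vanishes at $V_1\ne V_2$ cannot equal $1$ at $V_0$.

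The normal equations for \eqref{eq:ls} say that $\bs K(\bs R-R_0\bs e_0)=\bs 0$. Also, $\bs R-\sigma\bs U$ lies in the range of $\bs K$. Together these give the classical leave-one-out identity
\[
(1-h)R_0=\bs e_0^\top(\bs I-\bs K)\bs R=\sigma\,\bs e_0^\top(\bs I-\bs K)\bs U .
\]
Given $\bs V$, the right side is $\mathcal N\{0,\sigma^2(1-h)\}$, so $R_0$ is $\mathcal N\{0,\sigma^2/(1-h)\}$. Therefore
\[
1-\alpha-E(C_n)=E\{g(h)\},\qquad g(t):=2\big\{\Phi(z)-\Phi\big(z\sqrt{1-t}\big)\big\}.
\]
The derivative $g'(t)=z\phi(z\sqrt{1-t})/\sqrt{1-t}$ increases on $[0,1)$, so $g$ is convex on $[0,1]$. Since $g(0)=0$, $g'(0)=z\phi(z)$ and $g(1)=1-\alpha$, it follows that
\[
z\phi(z)\,h\le g(h)\le(1-\alpha)\,h .
\]
Taking expectations completes the proof.
\end{proof}

\end{document}
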